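# A Short Proof of the Maximum Principle for Multidifferentiable Flows

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The maximum principle of Pontryagin, Boltyanskii, Gamkrelidze and Mishchenko [8] has been extended to Lipschitz dynamics [2], to differential inclusions, and to high-order variations, by methods that change from one extension to the next. In [9], Sussmann announced an abstract theorem designed to treat these situations together. The differential equation is replaced by a flow of set-valued maps between finite-dimensional $C^1$ manifolds, indexed by a totally ordered set with a first and a last element. The differentials of the flow maps are replaced by compact sets of linear maps, called *multidifferentials*. One is given a family of variational vectors, any finite number of which can be realized together by variations ending in a set $\mathcal R$. The theorem ([9, Theorem 6.1]) produces a nontrivial adjoint vector whenever $\mathcal R$ meets a set $S$ only at the end of the reference trajectory, and $S$ has there an approximating cone that is not a linear subspace.

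In this note we prove that theorem, with no additional hypothesis, from elementary calculus and the theorems of Brouwer and Tychonoff. It appears below as Theorem 5.1.

The route laid out in [9] has four stages: a chain rule, a directional open mapping theorem, a separation theorem obtained from it by adding a scalar coordinate, and a selection theorem based on Zorn's lemma. Only the third stage is proved there. The calculus was developed in [10], and related theories in [11, 12, 13]. Directional openness and the extra coordinate are also the basis of the elementary account of Motta and Rampazzo [6], which treats differentials consisting of a single linear map. Palladino and Rampazzo [7] use right inverses and Kakutani's theorem for another class, the quasi differential quotients.

The main difficulty is that multidifferentials need not be convex. Roughly, $\Lambda$ is a multidifferential of $F$ if, at each small scale $\varepsilon$, the map $F$ is within $o(\varepsilon)$ of a $C^1$ map $H$ whose derivative stays near $\Lambda$. That derivative may oscillate at a much finer scale, and averaging it can destroy all information.

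**Example 1.1** On $\mathbb C=\mathbb R^2$, let $F(w)=we^{i\log|w|}$, $F(0)=0$. The smooth map $H(w)=w\exp\big(\frac i2\log(|w|^2+\varepsilon^4)\big)$ is within $\varepsilon^2/2$ of $F$, and its derivative lies in the set $\Lambda$ of real linear maps of determinant $1$ and norm at most $2$. So $\Lambda$ is a multidifferential of $F$ at the origin. All its members are invertible, but its convex hull contains the zero map.

Our proof rests on three observations.

(I) *An approximate multiplier can be found directly as a Brouwer fixed point.* To each $z$ in the unit ball we attach a polygonal path that follows the projected gradient of $\langle z,H\rangle$. If the map being approximated has no zero, some unit vector $z$ gains almost nothing along its own path, so the projected gradient is small at one of the vertices. No right inverse is constructed and no differential equation is solved.

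(II) *The hypothesis on the cone only serves to place the starting point of these paths.* This makes directional openness and the extra coordinate unnecessary.

(III) *The flow maps need not be composed.* If the intermediate states are kept as unknowns, the adjoint equation is the statement that their coefficients in a linear inequality vanish. This replaces the chain rule.

A single compactness argument then yields the terminal covector and the selection of linear maps together.

Several ingredients are old. Following curves determined by the derivative of a smooth approximation, and concluding with a fixed point theorem, is an idea from the work of Warga [14, 15] and Sussmann [10, 12, 13], which is the closest to ours. As we recall those arguments, the curves are chosen so as to invert the derivative; we have not made a line-by-line comparison with them. Multiplier rules based on Brouwer's theorem appear in Halkin [4], and the identities for projections on cones are Moreau's [5]. Treating states as unknowns is standard in discrete-time control [1]. So is the passage from finite families of variations to all of them by compactness, for which see, e.g., Dmitruk and Osmolovskii [3]. What we offer is the argument (I), and its combination with (II) and (III).

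## 2 Multidifferentials along cones

Linear spaces are finite-dimensional and Euclidean, products carry the product inner product, and $A^\dagger$ is the transpose of $A$. For a closed convex cone $K$ in a space $E$, we write $K_\varepsilon=\{x\in K:|x|\le\varepsilon\}$. The definitions in this section and in Section 4 come from [9].

A set-valued map $G$ from a compact set $D$ to a space $Y$ is *regular* if its graph is compact and there are uniformly bounded continuous maps $g_\nu:D\to Y$ such that
$$\sup_{x\in D}\operatorname{dist}\big((x,g_\nu(x)),\operatorname{Graph}G\big)\to0 .\tag{2.1}$$
By compactness, (2.1) is equivalent to the *cluster point condition*: every cluster point of every sequence $(x_\nu,g_\nu(x_\nu))$ lies in $\operatorname{Graph}G$. It implies that each neighborhood of $\operatorname{Graph}G$ in $D\times Y$ contains the graph of a continuous map from $D$ to $Y$.

A map $H:D\to Y$, with $D\subseteq E$, is *of class $C^1$* if it comes with a continuous field $DH$ of linear maps such that $H(x')-H(x)=DH(x)(x'-x)+o(|x'-x|)$ as $x'\to x$ in $D$. When $D$ is convex,
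$$H(x')-H(x)=\int_0^1DH\big(x+s(x'-x)\big)(x'-x)\,ds .\tag{2.2}$$

Let $F$ be a set-valued map from $E$ to $Y$. A nonempty compact set $\Lambda$ of linear maps from $E$ to $Y$ is a *multidifferential of $F$ along $K$*, at $(0,0)$, if the following holds. For each $\eta>0$ and all sufficiently small $\varepsilon>0$, there are a regular map $G$ and a $C^1$ map $H$ on $K_\varepsilon$ such that, for every $x\in K_\varepsilon$,

- (MD.1) $G(x)\subseteq F(x)$,
- (MD.2) $H(0)=0$ and $\operatorname{dist}(DH(x),\Lambda)\le\eta$,
- (MD.3) $|y-H(x)|\le\eta\varepsilon$ for all $y\in G(x)$.

The formulation in [9] uses neighborhoods of $\Lambda$ and an error $\varepsilon\theta(\varepsilon)$ with $\theta(\varepsilon)\to0$. It clearly implies the one above.

The next lemma lets us write several inclusions as one.

**Lemma 2.1** *For $i=1,\dots,l$, let $F_i$ be a set-valued map from $E_i$ to $Y_i$, with multidifferential $\Lambda_i$ along a closed convex cone $K^i$. Let $P_i:E\to E_i$ and $Q_i:E\to Y_i$ be linear, with $\|P_i\|\le1$ and $P_iK\subseteq K^i$. Then*
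$$\Phi(x)=\prod_{i=1}^l\big(F_i(P_ix)-Q_ix\big)\tag{2.3}$$
*has the multidifferential $\{(L_iP_i-Q_i)_{i=1}^l:L_i\in\Lambda_i\}$ along $K$.*

To prove this, take $G_i$, $H_i$, $g_{i,\nu}$ for a common $\eta$ and $\varepsilon$. Since $P_iK_\varepsilon\subseteq K^i_\varepsilon$, substituting them for $F_i$ in (2.3) defines $G$, $H$, $g_\nu$ on $K_\varepsilon$. Conditions (MD.1)–(MD.3) hold with $\sqrt l\,\eta$ in place of $\eta$. The graph of $G$ is closed and bounded, and the $g_\nu$ are uniformly bounded. If $(x,y)$ is a cluster point of $(x_\nu,g_\nu(x_\nu))$, then $(P_ix,y_i+Q_ix)$ is a cluster point of $(P_ix_\nu,g_{i,\nu}(P_ix_\nu))$, and so lies in $\operatorname{Graph}G_i$. Hence $y\in G(x)$, and $G$ is regular. This proves the lemma.

On manifolds, the definition is read in charts centered at the base points. We may choose the charts as we please, provided that the domain set becomes a closed convex cone $K$ near $0$. Indeed, suppose that (MD.1)–(MD.3) are known in other charts, and let $\alpha$, $\beta$ be the transition maps in the source and the target. Take $G$, $H$, $g_\nu$ at radius $\lambda\varepsilon$, where $\lambda$ is a local Lipschitz constant of $\alpha$, and use $\beta\circ G\circ\alpha$, $\beta\circ H\circ\alpha$, $\beta\circ g_\nu\circ\alpha$ on $K_\varepsilon$. By (2.2), $H\circ\alpha$ is $O(\varepsilon)$ there, and hence so are $G\circ\alpha$ and, for large $\nu$, $g_\nu\circ\alpha$. Thus $D\alpha$ and $D\beta$ are evaluated only within $O(\varepsilon)$ of the origin. For small $\varepsilon$, (MD.1)–(MD.3) follow for $D\beta(0)\Lambda D\alpha(0)$, with $\eta$ multiplied by a constant, and the cluster point condition gives regularity.

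## 3 A multiplier theorem

The following result contains the analytic part of the proof.

**Theorem 3.1** *Let $\Phi$ be a set-valued map from $E$ to $Y$, with multidifferential $\Lambda$ along a closed convex cone $K$. Suppose that, for some $\rho>0$, there are pairs $(\bar x,\bar y)\in K\times Y$ arbitrarily close to $(0,0)$ such that*
$$\bar y\notin\Phi(\bar x+K_\rho).\tag{3.4}$$
*Then there exist $L\in\Lambda$ and a nonzero linear functional on $Y$ that is nonnegative on $LK$.*

For the proof, let $\pi$ be the nearest point projection onto $K$. It is continuous, and $p=\pi(w)$ satisfies $\langle w-p,x'-p\rangle\le0$ for all $x'\in K$. Taking $x'=0$, $2p$ and $p+x$ gives
$$\langle w,p\rangle=|p|^2,\qquad |p|\le|w|,\qquad \langle w,x\rangle\le|p|\,|x|\quad\text{for }x\in K.\tag{3.5}$$

Put $M=1+\max_{L\in\Lambda}\|L\|$ and fix $\eta\in\,]0,\frac12]$. Choose $\varepsilon\le\rho$ and $G$, $H$ satisfying (MD.1)–(MD.3) for $\Phi$, so that $\|DH\|\le M$. Then choose $(\bar x,\bar y)$ as in (3.4) with $|\bar x|,|\bar y|\le\eta\varepsilon$, and let $D=\bar x+K_{\varepsilon/2}\subseteq K_\varepsilon$. The set
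$$\{(x,y)\in K_\varepsilon\times Y:|y-H(x)|<2\eta\varepsilon\}\setminus(D\times\{\bar y\})$$
is open in $K_\varepsilon\times Y$ and contains $\operatorname{Graph}G$. It therefore contains the graph of a continuous map. Subtracting $\bar y$ from that map, we obtain a continuous
$$g:D\to Y\setminus\{0\}\quad\text{with}\quad|g-H|\le3\eta\varepsilon .\tag{3.6}$$

We now construct the paths. By uniform continuity, there is a positive integer $N$ such that $\|DH(x)-DH(x')\|\le\eta$ whenever $|x-x'|\le\varepsilon/(2N)$. Let $h=\varepsilon/(2MN)$. For $z\in Y$ with $|z|\le1$, define
$$x_0=\bar x,\qquad p_j=\pi\big(DH(x_j)^\dagger z\big),\qquad x_{j+1}=x_j+hp_j\qquad(0\le j<N).\tag{3.7}$$
Each step belongs to $K$ and has length at most $hM=\varepsilon/(2N)$. So all the $x_j$ are well defined, lie in $D$, and depend continuously on $z$. By (2.2) and (3.5),
$$\langle z,H(x_{j+1})-H(x_j)\rangle\ \ge\ h\langle DH(x_j)^\dagger z,p_j\rangle-h\eta|p_j|\ \ge\ h\big(|p_j|^2-\eta M\big).\tag{3.8}$$

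By Brouwer's theorem, the map
$$z\longmapsto-\frac{g(x_N(z))}{|g(x_N(z))|}$$
of the closed unit ball into itself has a fixed point $z$. For this $z$ we have $|z|=1$ and $\langle z,g(x_N)\rangle<0$. Since $|H(\bar x)|\le M\eta\varepsilon$, (3.6) gives
$$\langle z,H(x_N)-H(x_0)\rangle\le3\eta\varepsilon+M\eta\varepsilon\le4M\eta\varepsilon .$$
Summing (3.8) and dividing by $Nh=\varepsilon/(2M)$, we find an index $j$ with
$$|p_j|^2\le8M^2\eta+M\eta\le9M^2\eta.$$
By (3.5), the linear map $A=DH(x_j)$ satisfies
$$\operatorname{dist}(A,\Lambda)\le\eta,\qquad\langle z,Ax\rangle\le3M\sqrt\eta\,|x|\quad\text{for all }x\in K.$$

Finally, let $\eta\to0$ along a sequence for which $z$ and $A$ converge. The limits are a unit vector $z$ and a map $L\in\Lambda$, and $\langle-z,\cdot\rangle$ is nonnegative on $LK$. Theorem 3.1 is proved.

## 4 Flows and their variations

Let $(T,\preceq)$ be a totally ordered set with first element $a$ and last element $b$, and let $X_t$, $t\in T$, be finite-dimensional $C^1$ manifolds. A *flow* $\mathcal F$ assigns to each pair $s\preceq t$ a set-valued map $F_{t,s}$ from $X_s$ to $X_t$, in such a way that $F_{t,t}=\mathrm{id}$ and $F_{t,s}\circ F_{s,r}=F_{t,r}$. A *trajectory* is a choice of points $\xi(t)\in X_t$ with $\xi(t)\in F_{t,s}(\xi(s))$ for $s\preceq t$. We fix one, and write $E_t=T_{\xi(t)}X_t$.

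A *multidifferential of $\mathcal F$ along $\xi$* is a family $\mathbf L=\{\mathbf L_{t,s}\}_{s\preceq t}$ such that

- (MDF.1) $\mathbf L_{t,s}$ is a multidifferential of $F_{t,s}$ at $(\xi(s),\xi(t))$ along $X_s$,
- (MDF.2) $\mathbf L_{t,t}=\{\mathrm{id}\}$,
- (MDF.3) $\mathbf L_{t,s}\circ\mathbf L_{s,r}=\mathbf L_{t,r}$ for $r\preceq s\preceq t$.

A *compatible selection* of $\mathbf L$ is a choice of maps $L_{t,s}\in\mathbf L_{t,s}$ satisfying
$$L_{t,s}L_{s,r}=L_{t,r}\qquad(r\preceq s\preceq t).\tag{4.9}$$

A *point variation at time $t$* is a set-valued map $V$ from $\mathbb R^k_+\times X_t$ to $X_t$, whose domain is a neighborhood of $(0,\xi(t))$, with $V(0,x)=\{x\}$ wherever it is defined. We say that $V$ *generates* $w_1,\dots,w_k\in E_t$ if the single linear map
$$(u,x)\mapsto Au+x,\qquad Au=u^1w_1+\dots+u^kw_k,\tag{4.10}$$
forms a multidifferential of $V$ at $((0,\xi(t)),\xi(t))$ along $\mathbb R^k_+\times X_t$. Such variations are called "nicely multidifferentiable" in [9]. Point variations $V_1,\dots,V_m$ at times $t_1\prec\dots\prec t_m$ have the *endpoint map*
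$$\mathcal E(u_1,\dots,u_m,x)=\big(F_{b,t_m}\circ V_m(u_m,\cdot)\circ F_{t_m,t_{m-1}}\circ\dots\circ V_1(u_1,\cdot)\circ F_{t_1,a}\big)(x).$$

A *variational vector* is a pair $(t,w)$ with $w\in E_t$. Let $\mathcal R\subseteq X_b$. A set $W$ of variational vectors is *$\mathcal R$-compatible* if, for any times $t_1\prec\dots\prec t_m$ and finite sets $W_j\subseteq W\cap(\{t_j\}\times E_{t_j})$, there are point variations $V_j$ at these times such that

- (C.1) $V_j$ generates a list of vectors containing every $w$ with $(t_j,w)\in W_j$,
- (C.2) $\mathcal E(u_1,\dots,u_m,\xi(a))\subseteq\mathcal R$ for all values of the parameters.

The $W_j$ may be empty; the trivial variation $V(u,x)=\{x\}$ can be inserted at any time without changing the endpoints. In [9] the whole image of $\mathcal E$ is required to lie in $\mathcal R$. Condition (C.2) is weaker, so our theorem covers that case.

## 5 The maximum principle

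Let $\xi(b)\in S\subseteq X_b$. A closed convex cone $C\subseteq E_b$ is an *approximating cone* for $S$ at $\xi(b)$ if, for some $\delta>0$, there is a continuous map $\varphi:C_\delta\to S$ with $\varphi(0)=\xi(b)$ and, in coordinates, $\varphi(c)=\xi(b)+c+o(|c|)$.

**Theorem 5.1** (Sussmann [9, Theorem 6.1]) *Let $\mathcal F$ be a flow as in Section 4, $\xi$ a trajectory, $\mathbf L$ a multidifferential of $\mathcal F$ along $\xi$, and $W$ an $\mathcal R$-compatible set of variational vectors. Suppose that $\mathcal R\cap S=\{\xi(b)\}$, and that $S$ has an approximating cone $C$ at $\xi(b)$ which is not a linear subspace. Then there are a nonzero $z\in E_b^*$ and a compatible selection $\{L_{t,s}\}$ of $\mathbf L$ such that the covectors $\zeta(t)=L_{b,t}^\dagger z$ satisfy*
$$z(c)\le0\quad\text{for all }c\in C,\tag{5.11}$$
$$\zeta(t)(w)\ge0\quad\text{for all }(t,w)\in W.\tag{5.12}$$

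We first reduce the proof to finitely many conditions. Let $\Omega$ be the set of pairs consisting of a unit covector $z\in E_b^*$ and a family in $\prod_{s\preceq t}\mathbf L_{t,s}$. By Tychonoff's theorem, $\Omega$ is compact. Condition (5.11), each identity (4.9), and each inequality (5.12) define closed subsets of $\Omega$. So it suffices to satisfy (5.11) together with any finite collection of the other conditions.

Fix such a collection. Let $a=t_1\prec\dots\prec t_m=b$ include all the times that occur in it. Choose variations $V_1,\dots,V_m$ satisfying (C.1) and (C.2) for the variational vectors that occur, and let $A_j:\mathbb R^{k_j}\to E_{t_j}$ be the corresponding maps (4.10). Use a chart to identify a neighborhood of $\xi(t_j)$ with a neighborhood of $0$ in $E_{t_j}$, and restrict all graphs to these neighborhoods.

Shrink $\delta$ so that $\varphi$ takes values in the chart and $\varphi(c)\ne0$ for $c\neq0$. Regard $\varphi$ as set-valued, with empty values outside $C_\delta$. Then $\{\mathrm{id}\}$ is a multidifferential of $\varphi$ along $C$: take $G=\varphi$ and $H=\mathrm{id}$.

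Consider the system
$$\begin{aligned}y_j&\in V_j(u_j,x_j)&&(1\le j\le m),\\ x_{j+1}&\in F_{t_{j+1},t_j}(y_j)&&(1\le j<m),\\ y_m&\in\varphi(c).\end{aligned}\tag{5.13}$$
Its unknown $\mathbf x=(u_1,x_1,y_1,\dots,u_m,x_m,y_m,c)$ ranges over the closed convex cone $K$ defined by $u_j\in\mathbb R^{k_j}_+$, $x_1=0$ and $c\in C$. The other $x_j$, and all the $y_j$, range freely over $E_{t_j}$. The system has the form $0\in\Phi(\mathbf x)$, with $\Phi$ as in Lemma 2.1 and coordinate projections for $P_i$ and $Q_i$.

For any solution, (C.2) gives $\varphi(c)=y_m\in\mathcal R\cap S$, and therefore $c=0$. Since $C$ is not a subspace, there is a $\bar c\in C$ with $-\bar c\notin C$, and then $0\notin r\bar c+C$ for all $r>0$. So $\bar{\mathbf x}=(0,\dots,0,r\bar c)$ satisfies $0\notin\Phi(\bar{\mathbf x}+K)$ for all $r>0$. This is (3.4) with $\bar y=0$.

Lemma 2.1 and Theorem 3.1 now give maps $L_j\in\mathbf L_{t_{j+1},t_j}$ and covectors $\zeta_j$, $\beta_j$, $\gamma$, not all zero, such that on $K$
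$$\sum_{j=1}^m\zeta_j(A_ju_j+x_j-y_j)+\sum_{j=1}^{m-1}\beta_j(L_jy_j-x_{j+1})+\gamma(c-y_m)\ \ge\ 0.\tag{5.14}$$
The coefficients of the free variables must vanish. Those of $x_{j+1}$, $y_j$ (for $j<m$) and $y_m$ give, respectively,
$$\beta_j=\zeta_{j+1},\qquad\zeta_j=L_j^\dagger\beta_j,\qquad\gamma=-\zeta_m.$$
Thus all the covectors are determined linearly by $z=\zeta_m$. It follows that $z\ne0$, and we may normalize so that $|z|=1$. What remains of (5.14) says that $z\le0$ on $C$ and that $\zeta_j\ge0$ on $A_j\mathbb R_+^{k_j}$.

Put $L_{t_j,t_i}=L_{j-1}\cdots L_i$ for $i<j$, and $L_{t_i,t_i}=\mathrm{id}$. These maps belong to $\mathbf L_{t_j,t_i}$ by (MDF.2) and (MDF.3). They satisfy (4.9) at the chosen times, and $\zeta_j=L_{b,t_j}^\dagger z$. By (C.1), the chosen inequalities (5.12) hold. Picking the remaining $L_{t,s}\in\mathbf L_{t,s}$ arbitrarily, we obtain a point of $\Omega$ that meets (5.11) and every condition in our finite collection. The proof of Theorem 5.1 is complete.

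## 6 Applications

The applications to control systems in [9, Section 7] consist of verifying the hypotheses of Theorem 5.1, and we do not repeat them. We record instead two known kinds of statement that follow from Theorem 3.1 by moving $\bar y$ rather than $\bar x$.

The first is the open mapping theorem along a cone. *If $\Lambda$ is a multidifferential of $F$ along a closed convex cone $K$, and $LK=Y$ for every $L\in\Lambda$, then $F(K_\rho)$ is a neighborhood of $0$ for every $\rho>0$.* Otherwise (3.4) would hold for $F$ with $\bar x=0$ and arbitrarily small $\bar y$, and some $LK$ would lie in a half-space.

The second is the maximum principle for boundary trajectories. *If $\mathcal F$, $\xi$, $\mathbf L$, $\mathcal R$ and $W$ are as in Theorem 5.1, and $\xi(b)$ is not an interior point of $\mathcal R$, then (5.12) holds for some nonzero $z$ and some compatible selection of $\mathbf L$.* To see this, repeat the proof of Theorem 5.1 with $C=\{0\}$, changing only the verification of (3.4). Take $\bar{\mathbf x}=0$, and let $\bar y$ have last component $-e$ and all other components zero, where $e\notin\mathcal R$ is arbitrarily close to $0$. A point $\mathbf x\in K$ with $\bar y\in\Phi(\mathbf x)$ would satisfy the first two lines of (5.13) with $y_m=e$, contrary to (C.2).
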